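# Multisection in Interval Branch-and-Bound Methods: Optimal Worst Case Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csallner, Csendes and Markót bounded the convergence speed of $s$-multisplitting for $\alpha$-convergent inclusion functions. On an $n$-dimensional cube, their bound allows $s^n$ times as many boxes as a uniform grid tailored to the accuracy $\varepsilon$. We reduce this factor, asymptotically as $\varepsilon\to0$, to any number above $(s-1)s^{(n-1)/2}/\ln s$. The value $2^{(n-1)/2}/\ln 2$ obtained for $s=2$ is optimal among all methods that subdivide boxes into boxes and are not told $\varepsilon$ in advance. If inclusion function evaluations are counted and $3$ divides $n$, the optimal factor in the same class is $2^{(n+3)/2}/(3\ln2)$, and it comes from triple bisection. We also determine the evaluation factor for $n\le2$. In the remaining dimensions we determine it up to a factor $(9/8)^{2/n}$, and exactly for methods that only halve edges after their first step.

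**Key words:** Branch-and-bound method; Convergence speed; Global optimization; Interval arithmetic; Multisection

## 1. Introduction

We study how many boxes an interval method needs in order to bound

$$f^*=\min_{x\in X}f(x) \tag{1}$$

from below, where $X\subset\mathbb R^n$ is a box and $f$ is continuous. All boxes are closed, axis-parallel and of positive volume. The edges of a box $Y=Y_1\times\dots\times Y_n$ have lengths $w(Y_i)$, and its width is $w(Y)=\max_i w(Y_i)$. An inclusion function $F$ assigns to each box $Y\subseteq X$ an interval $F(Y)$ containing the range $f(Y)$. Its lower endpoint is $\operatorname{lb}F(Y)$.

**DEFINITION 1.** Let $c,\alpha>0$. The inclusion function $F$ is *$\alpha$-convergent* with constant $c$ if $w(F(Y))-w(f(Y))\le c\,w(Y)^\alpha$ for every box $Y\subseteq X$.

This is our only assumption on $F$. It implies

$$f^*-\operatorname{lb}F(Y)\le\min f(Y)-\operatorname{lb}F(Y)\le c\,w(Y)^\alpha. \tag{2}$$

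### 1.1. THE MODEL ALGORITHM

We use the framework of [6], without a termination criterion.

*Step 1.* Evaluate $F(X)$, and set $L_1=\{X\}$ and $k=1$.

*Step 2.* Select a box $A$ from the list $L_k$.

*Step 3.* Partition $A$ into $m_k\ge2$ boxes with disjoint interiors, and evaluate $F$ on each.

*Step 4.* Form $L_{k+1}$ by replacing $A$ with its pieces. Boxes containing no global minimizer may be discarded.

*Step 5.* Increase $k$ by one and return to Step 2.

A *method* is any deterministic or randomized rule for these choices. The pieces may be unequal, and the partition need not arise from successive hyperplane cuts. The *Hansen rule* selects a widest box, and the *Moore–Skelboe rule* selects a box with the least $\operatorname{lb}F$.

The error of the best lower bound available when iteration $k$ begins is

$$\Delta_k=f^*-\max_{i\le k}\,\min_{Y\in L_i}\operatorname{lb}F(Y). \tag{3}$$

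We measure the *work* by $1+\sum_{i\le k}(m_i-\sigma)$, where $\sigma\in\{0,1\}$. For $\sigma=1$ this is the number $N_k$ of boxes in the current partition of $X$, including discarded ones. For $\sigma=0$ it is the number $E_k$ of evaluations of $F$.

### 1.2. EARLIER RESULTS ON THE CONVERGENCE SPEED

The multisplitting algorithm of [6] uses the Hansen rule and cuts a longest edge into $s$ equal parts, so $N_k=k(s-1)+1$. The main estimate of that paper extends the bisection result of [5].

**THEOREM 1** ([6, Theorem 7]). *Let $F$ be $\alpha$-convergent with constant $c$, and let all ratios of edge lengths of $X$ be less than $s$. Then the multisplitting algorithm satisfies*

$$f^*-\min_{Y\in L_k}\operatorname{lb}F(Y)\le c\,w(X)^\alpha s^\alpha N_k^{-\alpha/n}. \tag{4}$$

Schöbel and Scholz [11] give worst case bounds of the same order for geometric branch-and-bound. Smaller bounds are known when the set of nearly optimal points is small. They appear in work on the cluster problem [8, 12] and on Lipschitz optimization [9, 10], including the integral characterization of Bachoc, Cesari and Gerchinovitz [1]. These results do not identify the best constant, which matters because it is exponential in $n$. Multisection has also been compared with bisection numerically [2], and [6] reports that triple bisection had performed best in serial experiments.

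The closest sharp result known to us is one-dimensional. De Bruijn and Erdős [7] proved that, if a unit stick is broken repeatedly, the upper limit of the number of pieces times the longest length is at least $1/\ln2$, and that this value is attained. Finite versions, and breaking into several pieces at a time, are treated in [3]. The case $n=1$, $s=2$ of Theorem 4 below is essentially the theorem of [7].

Our construction uses two familiar ideas. The first is the box with edges in geometric progression, which generalizes the A4 paper format. The second is averaging over a shift on the logarithmic scale, as in online bidding [4].

### 1.3. THE WORST CASE FACTOR

Let $N(\varepsilon)$ and $E(\varepsilon)$ be the suprema of $N_k$ and $E_k$ over all $k$ with $\Delta_k>\varepsilon$, taken to be $1$ if there is no such $k$. They give the work needed to reach accuracy $\varepsilon$.

**DEFINITION 2.** Fix $X$, $c$ and $\alpha$. The *box factor* of a method is

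$$\sup_{f,F}\ \limsup_{\varepsilon\to0}\ \frac{\mathbb E\,N(\varepsilon)}{\operatorname{vol}(X)\,(c/\varepsilon)^{n/\alpha}}, \tag{5}$$

where $f$ is continuous, $F$ is $\alpha$-convergent with constant $c$, and $\mathbb E$ averages over the random choices of the method, if any. The *evaluation factor* is defined in the same way with $E(\varepsilon)$.

On a cube, (4) gives the box factor $s^n$ and the evaluation factor $s^{n+1}/(s-1)$. The constants that will replace them are

$$\Gamma(n,s)=\frac{(s-1)\,s^{(n-1)/2}}{\ln s},\qquad \Lambda_n=\frac{2^{(n+3)/2}}{3\ln2}. \tag{6}$$

Section 2 constructs the methods and proves an explicit counterpart of (4). Section 3 proves the lower bounds and the main results, Theorems 4 and 5. Section 4 takes the effect of the cut-off test into account.

As in [6], a method must serve all accuracies in one run, and it proceeds only by subdivision. The lower bounds need both restrictions. If $\varepsilon$, $c$ and $\alpha$ are given beforehand, a single uniform grid has factor $1$. Restarting on unrelated grids of doubling size, the standard doubling strategy [4], has evaluation factor $4$.

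## 2. Staggered Multisection and Multisplitting

The factor $s^n$ arises because all edges of a cube must be cut before its width decreases. We therefore give different edges different lengths, and we use different scales in different parts of $X$.

### 2.1. STAGGERED GRIDS

Fix an integer $s\ge2$ and $\sigma\in\{0,1\}$. Divide the coordinates into nonempty groups $I_1,\dots,I_r$ of sizes $d_1,\dots,d_r$. Extend $I_j$ and $d_j$ to $j\in\mathbb Z$ with period $r$, and put $b_j=(s^{d_j}-\sigma)/d_j$. For a *phase* $\theta\in[0,1]$, define positive numbers $u_j$ by

$$u_1=s^{-\theta},\qquad (u_j/u_{j+1})^n=s^{d_j}b_{j+1}/b_j. \tag{7}$$

We have $s^{d_j}/b_j\ge1$ and $b_{j+1}\ge1$, and at least one inequality is strict. Hence $u_j$ is strictly decreasing. Multiplying (7) over a period gives $u_{j+r}=u_j/s$.

**DEFINITION 3.** *Grid $j$* is the rectangular grid with a vertex at the origin whose mesh size in the coordinates of $I_i$ is $u_i$, for $j\le i<j+r$.

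Its cells have width $u_j$ and volume $v_j=\prod_{i=j}^{j+r-1}u_i^{d_i}$. Grid $j+1$ is obtained by cutting the edges in $I_j$ into $s$ equal parts, so $v_{j+1}=s^{-d_j}v_j$. Put

$$C=\frac{s^{n/2}}{\ln s}\prod_{j=1}^r\left(\frac{s^{d_j}-\sigma}{d_j\,s^{d_j/2}}\right)^{d_j/n}. \tag{8}$$

For $\sigma=1$ and groups of size one, $C=\Gamma(n,s)$.

**LEMMA 1.** *For every $j$ and $\theta$,*

$$(s^{d_j}-\sigma)/v_j=(C\ln s)\,d_j\,u_j^{-n}. \tag{9}$$

*Proof.* By (7), the number $B=b_ju_j^n/v_j$ does not depend on $j$. Since $v_1/v_j=s^{d_1+\dots+d_{j-1}}$ for $1\le j\le r$,

$$B^n=\prod_{j=1}^r\left(\frac{b_ju_j^n}{v_j}\right)^{d_j}=\prod_{j=1}^r\left(\frac{b_jv_1}{v_j}\right)^{d_j}=s^{(n^2-\sum_jd_j^2)/2}\prod_{j=1}^rb_j^{d_j}.$$

Thus $B=C\ln s$. □

The work per unit volume needed to subdivide all cells wider than $\delta$ is

$$G(\theta,\delta)=\sum_{j:\,u_j>\delta}\frac{s^{d_j}-\sigma}{v_j}.$$

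The next lemma averages it over the phase.

**LEMMA 2.** *For every measurable $g\ge0$,*

$$\int_0^1\sum_{j\in\mathbb Z}\frac{s^{d_j}-\sigma}{v_j}\,g(u_j)\,d\theta=Cn\int_0^\infty g(u)\,u^{-n-1}\,du. \tag{10}$$

*If $R\ge1$ is an integer and $\theta_i=i/(nR)$, then for every $\delta>0$,*

$$\frac1{nR}\sum_{i=1}^{nR}G(\theta_i,\delta)\le s^{1/R}C\,\delta^{-n}. \tag{11}$$

*Proof.* Fix $j$. As $l$ runs through $\mathbb Z$ and $\theta$ through $[0,1)$, the number $\ln u_{j+lr}=\text{const}-(l+\theta)\ln s$ covers the real line once. So (10) follows from (9) and $d_1+\dots+d_r=n$. In particular, $\int_0^1G(\theta,\delta)\,d\theta=C\delta^{-n}$.

For $\theta\in[\theta_{i-1},\theta_i]$ we have $u_j(\theta_i)\le u_j(\theta)\le s^{1/(nR)}u_j(\theta_i)$. By (9), $G(\theta,\delta)\ge s^{-1/R}G(\theta_i,\delta)$. Integration gives (11). □

### 2.2. THE STAGGERED ALGORITHMS

The following standard observation (compare [9, 11]) covers both selection rules. Isotonicity is not needed, because (3) retains the best lower bound found so far.

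**LEMMA 3.** *Under the Hansen or the Moore–Skelboe rule, $\Delta_k>c\delta^\alpha$ implies that every box selected in iterations $1,\dots,k$ is wider than $\delta$. Under the Hansen rule it suffices that the left side of (4) exceeds $c\delta^\alpha$.*

*Proof.* A box $A$ selected by the Moore–Skelboe rule in iteration $i\le k$ satisfies $f^*-\operatorname{lb}F(A)\ge\Delta_k$, so (2) applies. For the Hansen rule, (2) shows that $L_k$ contains a box wider than $\delta$. Every earlier list contains this box or an ancestor of it. □

**THEOREM 2.** *Let $\gamma>C$, and take either selection rule. There is a deterministic method in which every iteration after the first cuts the edges of one group $I_j$ into $s$ equal parts, and whose box factor (if $\sigma=1$) or evaluation factor (if $\sigma=0$) is at most $\gamma$.*

*Proof.* Divide $X$ across the first coordinate into $nR$ equal slabs, and give the $i$th slab the phase $\theta_i$. Fix a large index $J$. The first iteration divides each slab $Z$ into congruent boxes, with $\lceil w(Z_l)/h_l\rceil$ parts in coordinate $l$, where $h_l$ is the mesh size of its grid $J$. These boxes are said to have stage $J$. A selected box of stage $j$ is cut in the coordinates of $I_j$, and its pieces have stage $j+1$.

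A box of stage $j$ has width at most $u_j$ and volume at least $(1-\xi)v_j$, where $\xi\to0$ as $J\to\infty$. By Lemma 3 and (11), the work needed for accuracy $c\delta^\alpha$ is at most

$$1+m_1+\frac{\operatorname{vol}(X)}{(1-\xi)\,nR}\sum_{i=1}^{nR}G(\theta_i,\delta)\le1+m_1+\frac{s^{1/R}C}{1-\xi}\operatorname{vol}(X)\,\delta^{-n}.$$

Choose first $R$ and then $J$ large enough. □

The large first step can be avoided by *clipping* the grids. Given a slab $Z$ and a phase, translate the grids so that their origin is the lower corner of $Z$. To subdivide a box $A\subseteq Z$, take the largest $j$ for which $A$ lies in one cell of grid $j$, and cut $A$ along grid $j+1$.

By induction, $A$ is the intersection of $Z$ with that cell, so no cell is used twice. The box and the cell have the same lower corner. Hence there are between $2$ and $s^{d_j}$ pieces, and $w(A)\le u_j<s\,w(A)$.

**THEOREM 3.** *Take $\sigma=1$ and groups of size one. Cut $X$ into the $nR$ slabs above (no cut is made if $nR=1$), and continue with clipped grids and either selection rule. If $F$ is $\alpha$-convergent with constant $c$, then*

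$$\Delta_k\le c\,w(X)^\alpha\left[\left(\frac{N_k}{s^{1/R}\,\Gamma(n,s)}\right)^{1/n}-R-1\right]^{-\alpha} \tag{12}$$

*whenever the bracket is positive. Under the Hansen rule, $\Delta_k$ may be replaced by the left side of (4).*

*Proof.* Suppose that the error in question exceeds $c\delta^\alpha$. In a slab $Z$ of phase $\theta$, let $J$ be the least index with $u_J\le\delta$. By Lemma 3, all cuts made in $Z$ so far belong to grid $J$. Thus $Z$ has been divided into at most $v_J^{-1}\prod_l(w(Z_l)+\delta)$ boxes. Moreover,

$$v_J^{-1}=\sum_{j<J}\bigl(v_{j+1}^{-1}-v_j^{-1}\bigr)=G(\theta,\delta).$$

Summing over the slabs, and using (11) and the arithmetic-geometric mean inequality, we get

$$N_k\le s^{1/R}\Gamma(n,s)\Bigl(\frac{w(X_1)}\delta+nR\Bigr)\prod_{l=2}^n\Bigl(\frac{w(X_l)}\delta+1\Bigr)\le s^{1/R}\Gamma(n,s)\Bigl(\frac{w(X)}\delta+R+1\Bigr)^n.$$

Solve for $\delta$, and let $c\delta^\alpha$ increase to the error. □

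Since $\Gamma(n,s)<s^{(n+1)/2}$, the bound (12) is smaller than (4) once $R$, and then $N_k$, is large enough. The coefficient $s^\alpha$ is replaced asymptotically by $(s^{1/R}\Gamma(n,s))^{\alpha/n}$, which tends to $s^{\alpha/2}$ as $n$ grows.

## 3. Lower Bounds for Arbitrary Subdivisions

We assign a price to every partition of a box and bound this price from below. A potential function then converts prices into lower bounds for the work.

### 3.1. THE PRICE OF A SUBDIVISION

Write $\lambda=\ln2$, and let $\|t\|$ be the distance from $t$ to $\lambda\mathbb Z$. We need two inequalities for probability vectors.

**LEMMA 4.** *If finitely many positive numbers $q_l=e^{-t_l}$ sum to $1$, then*

$$\sum_lq_l\,t_l(t_l-\lambda)\ge\frac16\sum_lq_l\|t_l\|^2.$$

*Proof.* For a single number both sides vanish. If all $q_l\le1/2$, the inequality holds term by term. Otherwise one of the numbers is $p\in(1/2,1)$. Put

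$$q=1-p,\qquad t=-\ln q=\lambda+a,\qquad t'=-\ln p=\lambda-b.$$

Then $a>0$ and $0<b<\lambda$. All the other numbers have $t_l\ge t$ and $\|t_l\|\le t_l-\lambda$. Since $x(x-\lambda)-(x-\lambda)^2/6$ increases for $x\ge\lambda$, it suffices to prove

$$qta-pt'b\ge\tfrac16\bigl(qa^2+p\min(t',b)^2\bigr). \tag{13}$$

The function $-x\ln x+(1-x)\ln(1-x)$ is concave on $[0,1/2]$ and vanishes at both ends. Hence $pt'\le qt$, and the left side of (13) is at least $qt(a-b)$.

With $z=2p-1$ we have $b=\ln(1+z)$ and $a-b=-\ln(1-z^2)\ge z^2\ge b^2$. Therefore

$$a^2=(a-b)(a+b)+b^2\le(a-b)(t+1)\le(1+1/\lambda)\,t(a-b).$$

Since $\max(t',b)\ge\lambda/2$, we also have $\min(t',b)\le2t'b/\lambda$, and so

$$p\min(t',b)^2\le(2/\lambda)\,pt'b^2\le(2/\lambda)\,qt(a-b).$$

Now (13) follows from $1+3/\lambda<6$. □

**LEMMA 5.** *Let $m\ge2$ positive numbers $p_j=e^{-\tau_j}$ sum to $1$. Put $H=\sum_jp_j\tau_j$ and $M=\sum_jp_j\tau_j^2$. Then*

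$$He^{M/(2H)}\le\sqrt m\,\ln m.$$

*Proof.* Let $\Psi(x)=x(1-\ln x+\frac12\ln^2x)$ and $\Psi(0)=0$, so that $\Psi'(x)=\frac12\ln^2x$. On $[0,\infty)^m$ consider

$$g_m(x_1,\dots,x_m)=\sum_j\Psi(x_j)-\Psi(x),\qquad x=\sum_jx_j.$$

We show by induction that $g_m\le\sqrt m\ln m$, starting from $g_1=0$.

If $x_j\ge1$, then $\partial g_m/\partial x_j\le0$. Hence $g_m$ attains its global maximum at a point of $[0,1]^m$. If a coordinate of this point vanishes, the induction hypothesis applies. Otherwise all partial derivatives vanish, so $\ln^2x_j=\ln^2x$ for every $j$. As $x_j<x$, this forces $x_j=1/x$ and $x=\sqrt m$. The value at that point is $\sqrt m\ln m$.

Finally, substituting $x_j=p_je^y$ gives $g_m=e^y(H-yH+M/2)$. Take $y=M/(2H)$. □

Now let a box $Y$ be partitioned into boxes $Z^1,\dots,Z^m$, where $m\ge2$. Let $Z$ be the piece containing a uniformly random point of $Y$, and define

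$$T_i=\ln\frac{w(Y_i)}{w(Z_i)}\ge0,\qquad\tau=\sum_{i=1}^nT_i,\qquad H=\mathbb E\tau,\quad M=\mathbb E\tau^2,\quad D=\sum_{i=1}^n\mathbb ET_i^2.$$

With $p_j=\operatorname{vol}(Z^j)/\operatorname{vol}(Y)$, the numbers $H$ and $M$ are those of Lemma 5. In particular $H$ is an entropy, and $0<H\le\ln m$.

**DEFINITION 4.** The *price* of the partition is

$$\pi_\sigma=\frac{m-\sigma}{H}\exp\Bigl(\frac{nD-M}{2H}\Bigr). \tag{14}$$

**LEMMA 6.**

1. *Every partition has $\pi_1\ge\Gamma(n,2)$. Cutting one edge into $s$ equal parts has $\pi_1=\Gamma(n,s)$.*
2. *Every partition has $\pi_0\ge\Lambda_n$. Moreover, $\pi_0\ge3/\ln3$ if $n=1$, and $\pi_0\ge2/\ln2$ if $n=2$.*

*Proof.* Almost every line through $Y$ in direction $i$ is divided by the pieces into segments. Given that the random point lies on such a line, it falls into each segment with probability equal to the relative length of that segment, which is $e^{-T_i}$. Lemma 4 and Fubini's theorem give $\mathbb E\,T_i(T_i-\lambda)\ge\frac16\mathbb E\|T_i\|^2$.

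Since $\|\tau\|^2\le n\sum_i\|T_i\|^2$, summation yields $nD\ge n\lambda H+\frac16\mathbb E\|\tau\|^2$. Together with Lemma 5, this gives

$$\pi_\sigma\ge2^{n/2}\,\frac{m-\sigma}{U},\qquad U:=He^{M/(2H)}\exp\Bigl(-\frac{\mathbb E\|\tau\|^2}{12H}\Bigr)\le\sqrt m\ln m. \tag{15}$$

1\. With $y=\frac12\ln m$ we have $(m-1)/(\sqrt m\ln m)=(\sinh y)/y$, which increases with $m$. Its value at $m=2$ gives $\pi_1\ge\Gamma(n,2)$. For an equal $s$-splitting, $H=\ln s$ and $D=M=\ln^2s$, so $\pi_1=\Gamma(n,s)$.

2\. We have $\Lambda_n=2^{n/2}\sqrt8/\ln8$. The function $\sqrt m/\ln m$ decreases up to $e^2$ and increases afterwards, and

$$\sqrt6/\ln6>1.367>\sqrt8/\ln8.$$

So (15) gives $\pi_0\ge\Lambda_n$ unless $m=7$. For $m=7$ we must show that $U\le7\ln8/\sqrt8=5.1463\ldots$, and we distinguish two cases.

Suppose first that some $\tau_j\le\frac52\lambda$. Jensen's inequality with the weights $p_j\tau_j/H$ gives

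$$U\le He^{M/(2H)}\le\sum_{j=1}^7\tau_je^{-\tau_j/2}.$$

The function $te^{-t/2}$ increases on $[0,2]$ and has maximum $2/e$. Hence $U\le12/e+\frac52\lambda\,2^{-5/4}<5.144$.

Suppose next that all $\tau_j>\frac52\lambda$. Then $\|\tau\|\ge3\lambda-\tau$, so $\mathbb E\|\tau\|\ge3\lambda-H\ge\ln(8/7)$. By Lemma 5,

$$U\le\sqrt7\,\ln7\,\exp\Bigl(-\frac{\ln^2(8/7)}{12\ln7}\Bigr)<5.145.$$

For the last assertions, the Cauchy–Schwarz inequality gives $nD\ge M$, and so $\pi_0\ge m/\ln m$. This is at least $3/\ln3$, and it is at least $2/\ln2$ when $m\ne3$. For $n=2$ and $m=3$, (15) gives $\pi_0\ge2\sqrt3/\ln3>2/\ln2$. □

The price limits the growth of a potential that rewards small volume and penalizes unequal edges. Put

$$Q(Y)=\sum_{i<l}\ln^2\frac{w(Y_i)}{w(Y_l)},\qquad\Phi(Y)=-\operatorname{vol}(Y)\Bigl(\ln\operatorname{vol}(Y)+\tfrac12Q(Y)\Bigr).$$

For any $\rho>0$, the numbers $a_i=\ln(\rho/w(Y_i))$ satisfy $Q(Y)=n\sum_ia_i^2-(\sum_ia_i)^2$.

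**LEMMA 7.** *Every partition of $Y$ satisfies*

$$\sum_{j=1}^m\Phi(Z^j)-\Phi(Y)\le\frac{(m-\sigma)\,w(Y)^n}{\pi_\sigma}.$$

*Proof.* Take $\rho=w(Y)$ and $S=\sum_ia_i$. Then $a_i\ge0$ and $e^S=w(Y)^n/\operatorname{vol}(Y)$. The corresponding numbers for the random piece $Z$ are $a_i+T_i$. Hence the left side, divided by $\operatorname{vol}(Y)$, equals

$$H-\tfrac12\,\mathbb E\Bigl[n\sum_i(2a_iT_i+T_i^2)-2S\tau-\tau^2\Bigr].$$

Since $a_iT_i\ge0$ and $1+x\le e^x$, this is at most

$$H\Bigl(1+S+\frac{M-nD}{2H}\Bigr)\le He^S\exp\Bigl(\frac{M-nD}{2H}\Bigr)=\frac{(m-\sigma)e^S}{\pi_\sigma}.\qquad\square$$

### 3.2. THE OPTIMAL NUMBER OF BOXES

All our lower bounds come from the single problem

$$f\equiv0,\qquad F(Y)=[-c\,w(Y)^\alpha,\,0]. \tag{16}$$

This $F$ is $\alpha$-convergent and also isotone. No box can be discarded, and $\Delta_k=c\max_{Y\in L_k}w(Y)^\alpha$. If, with positive probability, the maximal width does not tend to zero, both factors are infinite. We therefore consider only runs in which it does.

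For $0<\delta<w(X)$, let $\mathcal T(\delta)$ be the finite set of generated boxes wider than $\delta$, including $X$. Let $m_Y$ be the number of pieces of $Y$, and put

$$K(\delta)=1+\sum_{Y\in\mathcal T(\delta)}(m_Y-\sigma),\qquad P(\delta)=\sum_{Y\in\mathcal T(\delta)}(m_Y-\sigma)\,w(Y)^n.$$

The work needed for accuracy $c\delta^\alpha$ is at least $K(\delta)$.

**LEMMA 8.** *Let $\gamma>0$ and $\kappa\ge0$. Suppose that every such run of a method on (16) satisfies*

$$P(\delta)+\kappa K(\delta)\delta^n\ge\gamma n\operatorname{vol}(X)\ln(1/\delta)-O(1)\qquad(\delta\to0), \tag{17}$$

*where the $O(1)$ term may depend on the run. Then its box factor (if $\sigma=1$) or evaluation factor (if $\sigma=0$) is at least $\gamma$.*

*Condition (17) holds with $\kappa=\gamma n/2$ if all subdivisions after the first have $\pi_\sigma\ge\gamma$.*

*Proof.* Writing $w(Y)^n=\delta^n+n\int_\delta^{w(Y)}u^{n-1}\,du$ gives

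$$P(\delta)\le K(\delta)\delta^n+n\int_\delta^{w(X)}K(u)\,u^n\,\frac{du}u.$$

Suppose that the factor is $\gamma'<\infty$. Then $\limsup_{u\to0}\mathbb EK(u)u^n\le\gamma'\operatorname{vol}(X)$. Divide the left side of (17) by $\ln(1/\delta)$ and take expectations. By the last display, the upper limit is at most $\gamma'n\operatorname{vol}(X)$. By (17) and Fatou's lemma, the lower limit is at least $\gamma n\operatorname{vol}(X)$. Thus $\gamma'\ge\gamma$.

For the second assertion, let $\mathcal P$ consist of those pieces of members of $\mathcal T(\delta)$ that have width at most $\delta$. This is a partition of $X$ into at most $K(\delta)$ boxes. Summing Lemma 7 over $\mathcal T(\delta)\setminus\{X\}$ gives

$$P(\delta)\ge\gamma\sum_{Z\in\mathcal P}\Phi(Z)-O(1).$$

For $Z\in\mathcal P$, the numbers $a_i=\ln(\delta/w(Z_i))$ are nonnegative. With $S=\sum_ia_i$ we get

$$Q(Z)\le nS^2\le ne^S=n\delta^n/\operatorname{vol}(Z).$$

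Also $\operatorname{vol}(Z)\le\delta^n$. Hence $\Phi(Z)\ge n\operatorname{vol}(Z)\ln(1/\delta)-n\delta^n/2$, and summation gives (17). □

Call a method an *$s$-splitting method* if every iteration after the first cuts one edge into $s$ equal parts. The choice of the box and of the edge is unrestricted.

**THEOREM 4.** *For every $n\ge1$, every box $X$ and all $c,\alpha>0$, the infimum of the box factor over all methods of Subsection 1.1 is*

$$\Gamma(n,2)=\frac{2^{(n-1)/2}}{\ln2}.$$

*For every $s\ge2$, its infimum over the $s$-splitting methods is $\Gamma(n,s)$. Both infima are approached by deterministic methods with either selection rule.*

*Proof.* The lower bounds follow from Lemmas 6 and 8. The upper bounds follow from Theorem 2 with $\sigma=1$ and groups of size one. □

Thus unequal cuts, other direction rules and randomization cannot improve on staggered bisection in this measure. For $n=12$ the optimal factor is about $65.3$, whereas (4) gives $4096$.

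### 3.3. THE OPTIMAL NUMBER OF EVALUATIONS

Multisection saves the evaluations on intermediate boxes, so the answer changes for $\sigma=0$. For $s=2$ and $\sigma=0$, formula (8) becomes

$$C=\frac{2^{n/2}}{\lambda}\prod_{j=1}^r\Bigl(\frac{2^{d_j/2}}{d_j}\Bigr)^{d_j/n}=\Lambda_n\exp\Bigl(\frac1n\sum_{j=1}^r\omega(d_j)\Bigr),\qquad\omega(d)=d\ln\frac{3\cdot2^{(d-3)/2}}d. \tag{18}$$

Here $\omega(3)=0$ and $\omega(2)=\ln\frac98$. All other positive integers have $\omega(d)\ge2\ln\frac98$, because $\omega(1)=\ln\frac32$, $\omega(4)=2\ln\frac98$, and $\omega$ increases for $d\ge3$.

For $n\ge2$, choose $\nu\in\{0,1,2\}$ with $n\equiv2\nu\pmod3$. The minimum of (18) over all groupings is then attained by $\nu$ pairs and $(n-2\nu)/3$ triples. It equals

$$\Lambda_n^*=(9/8)^{\nu/n}\Lambda_n.$$

Call a method a *halving method* if every iteration after the first cuts the $i$th edge of the selected box into $2^{e_i}$ equal parts, for $i=1,\dots,n$. The integers $e_i\ge0$ may change from one iteration to the next.

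**LEMMA 9.** *For $n\ge2$, every halving method has evaluation factor at least $\Lambda_n^*$.*

*Proof.* We verify (17) with $\sigma=\kappa=0$ and $\gamma=\Lambda_n^*$.

Let $A$ be one of the finitely many boxes produced by the first iteration. Let $y_t$ be the width obtained from $A$ by $t$ successive bisections of a longest edge, and put $z_t=2^ty_t^n/\operatorname{vol}(A)$. Then $z_t\ge1$ and $z_{t+1}\le2z_t$.

To reach a width below $y_t$, all of the first $t+1$ of these bisections are necessary. Thus any box $Y$ obtained from $A$ by $t$ halvings satisfies $w(Y)^n/\operatorname{vol}(Y)\ge z_t$.

From some index $t^*$ on, longest-edge bisection keeps the longest edge at most twice the shortest. The edge lengths are then $y_t,\dots,y_{t+n-1}$, and $y_{t+n}=y_t/2$. Consequently

$$z_{t+n}=z_t,\qquad\prod_{i=0}^{n-1}z_{t+i}=2^{n(n-1)/2}\qquad(t\ge t^*). \tag{19}$$

We now write

$$P(\delta)=\int_X\ \sum_{Y\in\mathcal T(\delta),\ Y\ni x}\frac{m_Y\,w(Y)^n}{\operatorname{vol}(Y)}\,dx.$$

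For almost every $x\in A$, follow the chain of boxes containing $x$, from $A$ down to the first box of width at most $\delta$. A step that raises the number of halvings from $t$ to $t+d$ contributes at least $2^dz_t$ to the integrand. The last box has volume at most $\delta^n$, so the step lengths satisfy $\lambda\sum d\ge n\ln(1/\delta)-O(1)$. It therefore suffices to bound

$$\sum_{\text{steps}}\bigl(2^dz_t-\Lambda_n^*\lambda d\bigr) \tag{20}$$

from below by a constant independent of $x$ and $\delta$.

The terms of (20) have a common lower bound, since $z_t\ge1$. At most $t^*$ steps start before $t^*$. The remaining steps form a walk on the residues modulo $n$. This walk decomposes into simple cycles and at most $n-1$ further steps. We show that each simple cycle makes a nonnegative contribution.

Let $\mathcal C$ be the set of residues on the cycle, and read $z_t$ periodically as in (19). Let $d_t$ be the length of the step leaving $t\in\mathcal C$. Then $\sum_td_t=qn$ for an integer $q\ge1$. Let $g_t$ be the least positive integer with $t+g_t\in\mathcal C$ modulo $n$. We have $\sum_tg_t=n$ and $1\le g_t\le d_t$, so

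$$\sum_tg_td_t\ge\sum_tg_t^2+\sum_t(d_t-g_t)=\sum_tg_t^2+(q-1)n.$$

From (19) and $z_{t+i}\le2^iz_t$ we also get

$$\prod_{t\in\mathcal C}z_t^{g_t}\ge2^{(n^2-\sum_tg_t^2)/2}.$$

The arithmetic-geometric mean inequality with weights $g_t/n$ now gives

$$\sum_{t\in\mathcal C}2^{d_t}z_t\ge n\prod_{t\in\mathcal C}\Bigl(\frac{2^{d_t}z_t}{g_t}\Bigr)^{g_t/n}\ge n\,2^{q-1}\,2^{n/2}\prod_{t\in\mathcal C}\Bigl(\frac{2^{g_t/2}}{g_t}\Bigr)^{g_t/n}\ge qn\,\lambda\Lambda_n^*.$$

The last step uses $2^{q-1}\ge q$ and the minimality of $\Lambda_n^*$ in (18). This proves (17), and Lemma 8 applies. □

**THEOREM 5.** *Fix a box $X\subset\mathbb R^n$ and $c,\alpha>0$. Let $\gamma_n$ be the infimum of the evaluation factor over all methods of Subsection 1.1.*

1. *$\gamma_1=3/\ln3$, and this value is approached by trisection.*
2. *$\gamma_2=2/\ln2$, and this value is approached by double bisection.*
3. *If $3$ divides $n$, then $\gamma_n=\Lambda_n$, and this value is approached by triple bisection.*
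4. *For every $n\ge2$, we have $\Lambda_n\le\gamma_n\le\Lambda_n^*\le(9/8)^{2/n}\Lambda_n$. The infimum over the halving methods is exactly $\Lambda_n^*$.*

*Proof.* The lower bounds follow from Lemmas 6, 8 and 9. For the upper bounds apply Theorem 2 with $\sigma=0$. If $n=1$, take $s=3$, for which (8) equals $3/\ln3$. If $n\ge2$, take $s=2$ with $\nu$ pairs and $(n-2\nu)/3$ triples. This gives halving methods whose factors approach $\Lambda_n^*$. Finally, $\Lambda_2^*=2/\ln2$, and $\Lambda_n^*=\Lambda_n$ when $3$ divides $n$. □

For $n=12$ the optimal evaluation factor is about $87.1$, against $8192$ for longest-edge bisection of a cube. The appearance of triple bisection agrees with the experiments reported in [6], although Theorem 5 concerns only the worst case.

## 4. The Effect of the Cut-off Test

In [6], accelerating devices are modelled by assuming that at most a proportion $\eta$ of the boxes survives each level. For the Moore–Skelboe rule, which never selects a box that the cut-off test could delete, the saving can be read from $f$ itself. We show that the constant (8) carries over to a bound of the type studied in [1, 9, 10].

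For $\varepsilon\ge0$, let $V_\varepsilon(u)$ be the volume of

$$\{x\in X:\ f(x)<f^*-\varepsilon+cu^\alpha\}+[-u,u]^n.$$

This is nondecreasing in $u$ and vanishes for $u\le(\varepsilon/c)^{1/\alpha}$.

**THEOREM 6.** *Fix $s$, $\sigma$ and the groups, and let $C$ be given by (8). Use the Moore–Skelboe rule with clipped grids on the single slab $X$, and choose the phase uniformly at random. If $F$ is $\alpha$-convergent with constant $c$, then for every $\varepsilon>0$ the expected work needed for accuracy $\varepsilon$ is at most*

$$1+Cn\int_0^{s\,w(X)}V_\varepsilon(u)\,u^{-n-1}\,du. \tag{21}$$

*Proof.* Suppose that $A$ is selected while $\Delta_k>\varepsilon$ and is subdivided using a cell of grid $j$. Then $\operatorname{lb}F(A)<f^*-\varepsilon$, and (2) gives $\min f(A)<f^*-\varepsilon+cu_j^\alpha$. The whole cell therefore lies in the set defining $V_\varepsilon(u_j)$.

There are at most $V_\varepsilon(u_j)/v_j$ such cells. Each is used at most once, adds at most $s^{d_j}-\sigma$ to the work, and has $u_j<s\,w(X)$. Sum over $j$ and apply (10). □

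Since $V_\varepsilon(u)\le\prod_l(w(X_l)+2u)$, this randomized method has factor at most $C$. It thus attains the optimal values over all methods in Theorem 4 and in assertions 1–3 of Theorem 5. In those cases no method satisfies (21) for all problems with a smaller coefficient in place of $C$.

Suppose that $V_0(u)\le vu^\beta$ for all $u<s\,w(X)$, where $0\le\beta<n$. This corresponds to the survival rate $\eta=s^{-\beta}$. Then (21) is at most

$$1+\frac{Cnv}{n-\beta}\Bigl(\frac c\varepsilon\Bigr)^{(n-\beta)/\alpha}.$$

Exponents of this kind are known [9, 10]. The contribution of Theorem 6 is the coefficient.

## 5. Summary and Conclusions

For $\alpha$-convergent inclusion functions, the factor $s^n$ in the multisplitting bound can be lowered asymptotically to any number above $(s-1)s^{(n-1)/2}/\ln s$. This needs only a suitable initial partition, and it works with both the Hansen and the Moore–Skelboe rule.

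Among box subdivision methods that are not given the accuracy in advance, staggered bisection gives the optimal box factor in every dimension. The optimal evaluation factor comes from trisection for $n=1$, double bisection for $n=2$, and triple bisection when $3$ divides $n$. In the other dimensions, a mixture of triple and double bisection is optimal among halving methods and is within a factor $(9/8)^{2/n}$ of the optimum over all methods. We do not know whether other cuts can gain any part of this remaining factor.
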